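# THE NUMBER OF CELLS OF ε-OPTIMAL PIECEWISE CONSTANT POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many convex polyhedral cells a piecewise constant policy needs in order to be ε-optimal in a fixed discounted partially observable Markov decision process with $d+1$ hidden states and finitely many actions and signals. The least number $M(\varepsilon)$ always satisfies $\int_0^1 M(\varepsilon)\varepsilon^{d/2-1}d\varepsilon<\infty$. Hence it is $o(\varepsilon^{-d/2})$, although an ε-optimal piecewise linear cost can need order $\varepsilon^{-d/2}$ cells.

With at least six hidden states this test is exact: every nonincreasing function which passes it is eventually exceeded by $M$ in some model. For discount factors below 1/2 and almost all costs, the exponent drops to $(d-1)/2$, up to an arbitrarily small loss. If the signal may depend on both the old and the new state, neither exponent can be lowered in any dimension.

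## 1. Introduction

Smallwood and Sondik [11] show that the finite horizon costs of a partially observable Markov decision process are piecewise linear, and Sondik [12] treats the discounted infinite horizon. Sawaki [9] constructs ε-optimal piecewise linear costs and ε-optimal piecewise constant policies on finite partitions into convex polyhedra. He points out that the number of cells may become infinite in the limit. In his numerical example the policy settles long before the cost. This suggests a question about size: does an ε-optimal policy need fewer cells than an ε-optimal cost?

Let $M(\varepsilon)$ and $L(\varepsilon)$ be the least numbers of cells for the policy and for the cost, and let $d$ be the dimension of the belief simplex. Error bounds proportional to a mesh size, as in Pineau, Gordon and Thrun [7], give $O(\varepsilon^{-d})$ cells. The polytope approximation theorem of Dudley [4] and Bronshtein and Ivanov [3] gives $O(\varepsilon^{-d/2})$ for both numbers. This is the best general bound for $M$ that we know of in the literature. We show that every model satisfies the stronger condition

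$$\int_0^1 M(\varepsilon)\,\varepsilon^{d/2-1}\,d\varepsilon<\infty, \tag{1}$$

that $L$ need not satisfy it, and that (1) cannot be improved when $d\ge5$. For example, a model may need $\varepsilon^{-d/2}/\log^2(1/\varepsilon)$ policy cells for all small ε, but no model needs $\varepsilon^{-d/2}/\log(1/\varepsilon)$ for all small ε.

The upper bound uses packings by Macbeath regions, following Ewald, Larman and Rogers [5] and Arya, da Fonseca and Mount [1]. To add the contributions of all scales we prove a maximal inequality for convex functions. It takes the place of the rolling ball estimate of Schütt and Werner [10], which is too weak here when $d\ge2$. Condition (1) is analogous to the summability condition of Bates and Norton [2] for critical values. The idea that gaps between action values help a policy more than a cost appears in Farahmand [6]. Our main example uses the embedding of signed matrices in stochastic ones due to Turakainen [13], and a digit expansion of the square of the kind used by Yarotsky [14].

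Section 2 formulates the problem. Section 3 constructs the policy, proves (1), and improves the exponent for almost all costs when the discount factor is below 1/2. Section 4 gives examples showing that these bounds are sharp. Section 5 contains concluding remarks.

## 2. Piecewise Constant Policies

A *model* consists of $N\ge2$ hidden states, a finite action set $A$, a finite signal set, a discount factor $0<\beta<1$, cost vectors $c^a$, and nonnegative $N\times N$ matrices $P^a(\theta)$. The $(j,i)$ entry of $P^a(\theta)$ is the probability that action $a$ in state $i$ produces state $j$ and signal θ. The model has *product form* if this entry is $P^a_{ij}\gamma^a_{j\theta}$, a transition probability times a signal probability, as in [9].

Let Ω be the simplex of probability vectors and put $d=N-1$. For bounded $v$ on Ω define

$$(U_av)(x)=c^a\cdot x+\beta\sum_\theta \big(\mathbf 1P^a(\theta)x\big)\,v\!\left(\frac{P^a(\theta)x}{\mathbf 1P^a(\theta)x}\right),$$

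omitting signals of probability zero. The optimal cost $v^*$ is the fixed point of $\min_aU_a$. The cost $v^\delta$ of a policy $\delta:\Omega\to A$ is the fixed point of $U_\delta$, where $(U_\delta v)(x)=(U_{\delta(x)}v)(x)$.

A finite partition of Ω is *simple* if each cell is defined by finitely many strict or weak linear inequalities. Let $M(\varepsilon)$ be the least size of a simple partition on whose cells some policy with $\|v^\delta-v^*\|\le\varepsilon$ is constant. Let $L(\varepsilon)$ be the least size of one on whose cells some function with $\|v-v^*\|\le\varepsilon$ is linear. The norm is the supremum norm.

Put $Q_a=U_av^*$, and call $g_a=Q_a-v^*$ the *gap* of action $a$.

**Lemma 1.** Let $g=\sup_{x\in\Omega}g_{\delta(x)}(x)$. Then $g\le\|v^\delta-v^*\|\le g/(1-\beta)$.

**Proof.** We have $g=\|U_\delta v^*-v^*\|$. The first inequality follows from $v^\delta=U_\delta v^\delta\ge U_\delta v^*\ge v^*$. The second holds because $U_\delta$ is a contraction with coefficient β. ∎

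A strategy, which chooses actions from the past signals, has a vector of expected discounted costs indexed by the initial state. Let $\Gamma_a$ be the compact set of these vectors for strategies beginning with $a$. Then

$$Q_a(x)=\min_{\alpha\in\Gamma_a}\alpha\cdot x. \tag{2}$$

We identify the hyperplane $\sum x_i=1$ with $R^d$ by dropping the last coordinate. Formula (2) extends $Q_a$ to a concave Lipschitz function on $R^d$. We extend $v^*=\min_aQ_a$ and $g_a\ge0$ accordingly. Volume is denoted by $|\cdot|$, as is the Euclidean norm. A *dyadic* number is one of $1/2,1/4,\dots$.

## 3. Construction and Its Number of Cells

Let $w(x)=|x|^2+f(x)$, where $f$ is convex on $R^d$ with Lipschitz constant Λ. Define

$$S_t(x)=\{y: w(x+y)+w(x-y)-2w(x)\le t\},\qquad \rho(x)=\sup_{t\text{ dyadic}}\frac{t^{d/2}}{|S_t(x)|}.$$

The set $S_t(x)$ is a symmetric convex body contained in the ball of radius $\sqrt t$.

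**Lemma 2.** For $0<s<2$, the integral of $\rho^s$ over $[-2,2]^d$ is bounded by a constant depending only on $d$, $s$ and Λ.

**Proof.** We use induction on $d$, starting with $\rho=1$ for $d=0$. Write $x=(\xi,x')$. For real π put

$$w_\pi(x')=\min_\eta\,[w(\eta,x')-\pi\eta].$$

This function on $R^{d-1}$ has the same form as $w$, with the same Λ. Denote its associated objects by $S^\pi_t$ and $\rho_\pi$.

Fix $x\in[-2,2]^d$ and a dyadic $t$. Choose $h>0$ such that

$$w(\xi+h,x')+w(\xi-h,x')-2w(x)=t.$$

Then $h^2\le t$. The slopes of the chords of $w(\cdot,x')$ over $[\xi-h,\xi]$ and $[\xi,\xi+h]$ differ by $t/h$. Let $J$ be the middle third of the interval between these slopes. We claim that

$$|S_t(x)|\ge 6^{1-d}\,h\,|S^\pi_t(x')|\qquad\text{for }\pi\in J. \tag{3}$$

Subtract from $w$ the function $\pi\eta$ and a constant, obtaining a convex function $W$ with $W(x)=0$. Both values $W(\xi\pm h,x')$ lie in $[t/3,2t/3]$. In particular, the unique minimizer $\eta(\pi)$ of $W(\cdot,x')$ lies in $[\xi-h,\xi+h]$.

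Let $y'\in S^\pi_t(x')$. There are $\eta_+$ and $\eta_-$ with

$$W(\eta_+,x'+y')+W(\eta_-,x'-y')\le t.$$

Their mean $\bar\eta$ satisfies $W(\bar\eta,x')\le t/2$, so convexity gives $|\bar\eta-\xi|\le3h/2$. The point $\eta_0=\xi-(\bar\eta-\xi)/2$ is within $3h/4$ of ξ, so $W(\eta_0,x')\le t/2$. The two points

$$\tfrac13(\eta_\pm,x'\pm y')+\tfrac23(\eta_0,x')$$

have midpoint $x$, and their values of $W$ add up to at most $t$. Thus the projection of $S_t(x)$ on the last $d-1$ coordinates contains $\frac13S_t^\pi(x')$. The convex set $S_t(x)$ also contains $(\pm h,0)$. It therefore has fibres of length at least $h$ over $\frac16S^\pi_t(x')$, which proves (3).

Since $t/h^2\ge1$ and $s<2$, (3) gives

$$\left(\frac{t^{d/2}}{|S_t(x)|}\right)^s\le C\,\frac t{h^2}\,\rho_\pi(x')^s\qquad\text{for }\pi\in J.$$

Let $\mu_{x'}$ be the image under $\pi\mapsto\eta(\pi)$ of the measure $\rho_\pi(x')^s\,d\pi$ on $|\pi|\le\Lambda+6$. This interval contains $J$. Averaging over $J$, whose length is $t/(3h)$, and taking the supremum over $t$, we obtain

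$$\rho(\xi,x')^s\le 3C\sup_{h>0}h^{-1}\mu_{x'}([\xi-h,\xi+h]).$$

The Hardy–Littlewood inequality [8, Theorem 7.4] says that, for a finite measure μ on the line, $\sup_h\mu([\xi-h,\xi+h])/(2h)$ exceeds λ on a set of length at most $3\mu(R)/\lambda$. By induction, the integral of $\mu_{x'}(R)$ over $x'\in[-2,2]^{d-1}$ is bounded. Hence

$$|\{x\in[-2,2]^d:\rho(x)^s>\lambda\}|\le C'/\lambda .$$

This bounds the integral of $\rho^{s'}$ for $0<s'<s$. Since $s<2$ was arbitrary, the induction is complete. ∎

Multiplying the costs by a constant only rescales ε. We may therefore assume in this section that $|c^a_i|\le(1-\beta)/2$, so that $g_a\le1$ on Ω. From now on take

$$w=|x|^2-v^*-\sum_aQ_a.$$

For dyadic $t$ define

$$X_t=\{x\in\Omega: t<g_a(x)\le2t\text{ for some }a\},$$

$$Y_t=\{x\in R^d:\operatorname{dist}(x,\Omega)\le\sqrt t,\ \ t/2<g_a(x)<4t\text{ for some }a\}.$$

**Lemma 3.** For each dyadic $t$ there are $n_t$ points $x_i\in\Omega$, with

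$$n_t\le C_d\,t^{-d/2}\int_{Y_t}\rho, \tag{4}$$

which have the following property. For each $x\in X_t$ there is an $i$ such that every affine function supporting $v^*$ from above at $x_i$ is at most $v^*(x)+t/8$ at $x$.

**Proof.** Put $\tau=t/8$ and $S=S_\tau$. We first check the usual property of Macbeath regions:

$$\tfrac13S(x)\subset S(z)\subset2S(x)\qquad\text{if }z\in x+\tfrac12S(x). \tag{5}$$

After a translation and the subtraction of an affine function, $x=0$, $w(0)=0$ and $w\ge0$. If $y\in S(0)$, then

$$w(z+y/2)+w(z-y/2)\le w(2z)+\tfrac12[w(y)+w(-y)]\le3\tau/2,$$

so $y/3\in S(z)$. If $y\in S(z)$, then

$$w(y/2)+w(-y/2)\le\tfrac12[w(z+y)+w(z-y)]+w(-z)\le\tau/2+w(z)+w(-z)\le\tau.$$

This proves (5).

On $x+S(x)$, each of $v^*$ and $Q_a$ lies at most τ below any affine function supporting it at $x$. Indeed, the two deviations at $x\pm y$ are nonnegative and add up to at most τ. Hence $g_a$ is within τ of an affine function which equals $g_a(x)$ at $x$. As $g_a\ge0$ and $S(x)$ is symmetric, this affine function differs from $g_a(x)$ by at most $g_a(x)+\tau$ on $x+S(x)$. If $t<g_a(x)\le2t$, it follows that

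$$|g_a-g_a(x)|\le(2t+\tau)/7+\tau<t/2\qquad\text{on }x+\tfrac17S(x).$$

So $x+\frac17S(x)\subset Y_t$ for $x\in X_t$. By (5), the integral of ρ over this set is at least $14^{-d}\tau^{d/2}$.

Any disjoint family of sets $x_i+\frac17S(x_i)$ with $x_i\in X_t$ therefore satisfies (4). Take a maximal one. For $x\in X_t$, the set $x+\frac17S(x)$ meets some member at a point $z$. Then $S(x)\subset3S(z)\subset6S(x_i)$, so $x\in x_i+S(x_i)$. This gives the stated property. ∎

The following construction approximates the cost at each belief only as accurately as the gaps there require.

**Construction.** Fix an integer $k\ge1$.

(i) List one arbitrary point of Ω and the points of Lemma 3 for $t=2^{-1},\dots,2^{-k}$.

(ii) For each listed $x_i$ choose an action $a_i$ and $\alpha_i\in\Gamma_{a_i}$ with $\alpha_i\cdot x_i=v^*(x_i)$.

(iii) Set $\delta(x)=a_i$, where $i$ is the least index minimizing $\alpha_i\cdot x$.

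**Theorem 1.** Every model satisfies (1). In particular, $M(\varepsilon)=o(\varepsilon^{-d/2})$.

**Proof.** The sets on which the index in (iii) is constant form a simple partition. Suppose that $x$ has index $i$ and $g_{a_i}(x)>2^{-k}$. Then $t<g_{a_i}(x)\le2t$ for a dyadic $t\ge2^{-k}$. By Lemma 3 and (2), some listed $j$ satisfies

$$\alpha_j\cdot x\le v^*(x)+t/8<Q_{a_i}(x)\le\alpha_i\cdot x,$$

a contradiction. Lemma 1 now gives

$$M\!\left(\frac{2^{-k}}{1-\beta}\right)\le1+\sum_{t\ge2^{-k}}n_t. \tag{6}$$

A point belongs to at most $3|A|$ of the sets $Y_t$, all of which lie in $[-2,2]^d$. By (4) and Lemma 2,

$$\sum_tt^{d/2}n_t\le3|A|\,C_d\int_{[-2,2]^d}\rho<\infty.$$

Multiplying (6) by $2^{-kd/2}$ and summing over $k$ therefore gives a convergent series. Since $M$ is nonincreasing, both assertions follow. ∎

**Theorem 2.** Fix the matrices $P^a(\theta)$ and a discount factor $\beta<1/2$. For Lebesgue almost all costs $(c^a)_{a\in A}$ and every $\eta>0$,

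$$M(\varepsilon)=O(\varepsilon^{-(d-1)/2-\eta}).$$

**Proof.** By scaling it suffices to consider costs in the box $|c_i^a|\le(1-\beta)/2$. If $x\in Y_t$, then $0<Q_a(x)-Q_b(x)<4t$ for some $a\ne b$.

Add $r>0$ to every entry of $c^a$. The first period cost of a strategy increases by $r$ if it begins with $a$, and is unchanged otherwise. In each initial state its later cost increases by an amount between $0$ and $r\beta/(1-\beta)$. By (2), $Q_a(x)-Q_b(x)$ increases by at least

$$r\Big(1-\frac\beta{1-\beta}\sum_{i=1}^N|x_i|\Big).$$

Since $\beta<1/2$, the bracket is bounded below by a positive constant on a neighbourhood of Ω. For small $t$ and each fixed $x$, the costs with $x\in Y_t$ thus have measure $O(t)$, uniformly in $x$.

By Fubini's theorem, $\sum_kk^{-2}2^k|Y_{2^{-k}}|$ is integrable over the box. Hence $|Y_t|=O(t\log^2(1/t))$ for almost all costs. Hölder's inequality and Lemma 2, with $s$ near 2, give $\int_{Y_t}\rho=O(t^{1/2-\eta})$. Now apply (4) and (6). ∎

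## 4. Examples

We shall describe transitions by affine maps from Ω into its interior. Each such map is given by a positive stochastic matrix.

Call finitely many disjoint closed balls $Z_j$ of equal radius in the interior of Ω *zones*. Suppose that each action $a$ is assigned to a zone $j(a)$, and that each zone has an action. Suppose also that, after action $a$ and signal θ, the belief lies in a zone $j(a,\theta)$ whatever the prior was. The *restricted program* has the union of the zones as its state space, and allows in each zone only the actions assigned to it.

**Lemma 4.** Vectors can be added to the costs so that the following holds in the unrestricted model on each zone.

(i) For the actions of the zone, $Q_a$ is the original restricted action value plus an affine function depending only on the zone.

(ii) Every other action has gap at least 1.

The same vectors can be used for all original costs in a given bounded set.

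**Proof.** Let $o_j$ be the centre of $Z_j$. Extend the affine function $\tau_j(x)=|x-o_j|^2-|x|^2$ from Ω to a linear function on $R^N$. On $Z_j$ it is less than every other $\tau_i$ by a positive margin. Add to the cost of $a$ the linear function

$$H\tau_{j(a)}(x)-\beta H\sum_\theta\tau_{j(a,\theta)}(P^a(\theta)x).$$

Let $W$ be the original restricted optimal cost, and let $W_a$ be the result of applying the original $U_a$ to $W$. Put $v=W+H\tau_j$ on $Z_j$. For the new costs, $U_av=W_a+H\tau_{j(a)}$.

The functions $W_a$ are uniformly bounded. For large $H$, the minimum of $U_av$ on each zone is therefore $v$, and the actions of other zones exceed it by at least 1. No action leaves the union of the zones, so $v=v^*$ there. ∎

In both models below, actions 1 and 2 are the actions of a zone $Z_*$, and Lemma 4 is applied.

**Lemma 5.** Let $\varepsilon<1$. Suppose that $Z_*$ contains $K$ boxes with disjoint interiors, such that $Q_2-Q_1>\varepsilon$ at each centre and $Q_2-Q_1<-\varepsilon$ on each boundary. Then $M(\varepsilon)\ge K$.

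**Proof.** By Lemma 1, an ε-optimal policy uses action 1 at each centre and nowhere on the boundaries. The convex cell containing a centre thus lies in the interior of its box. ∎

### Model 1. A model with a prescribed rate

Let $B$ be a large integer. We first define a deterministic system on $R^5$. A *move* consists of a sign $\sigma=\pm1$, integers $|i|\le B^2$ and $|j|\le b$, where $b=B^{2-\sigma}$, and a flag $e\in\{0,1\}$. It sends $z$ to

$$z_1'=B^{-4}z_1,\qquad z_2'=B^{-2}z_2-iz_1',\qquad z_3'=B^{-2}z_3-\sigma z_1',$$

$$z_4'=b^{-2}z_4,\qquad z_5'=b^{-1}z_5-jz_4',$$

at the cost

$$(i^2+1)z_1'+j^2z_4'-2B^{-2}(iz_2+\sigma z_3)-2b^{-1}jz_5-ez_4'/4.$$

If $e=1$, the coordinates $z_2',z_4',z_5'$ are then reset to zero.

Each move is a linear map of norm at most $2/B$ for the maximum norm, and its cost is linear. Let $V(z)$ be the least total undiscounted cost of an infinite sequence of moves. Then $V$ is finite, concave and positively homogeneous.

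Given signs $\sigma_1,\sigma_2,\dots$ and $h\ge0$, put

$$k_n=B^{-2n},\qquad \omega=\sum_{n\ge1}\sigma_nk_n,\qquad s_n=B^{\sigma_1+\dots+\sigma_n},\qquad h_n=hs_nk_n,$$

$$G_h(y_1,y_2)=\sup_{n\ge1}\big[h_n^2/4-\operatorname{dist}(y_1,k_n\mathbb Z)^2-\operatorname{dist}(y_2,h_n\mathbb Z)^2\big]^+.$$

**Lemma 6.** Suppose that $B^2h_n\le k_n$ for all $n\ge1$. For $|y_1|\le1/2$ and $|y_2|\le h/2$,

$$V(1,y_1,\omega,h^2,hy_2)=-y_1^2-y_2^2-\omega^2-G_h(y_1,y_2).$$

**Proof.** Write the current state as $(k^2,kr_1,kr_3,\hat h^2,\hat hr_2)$. Initially $k=1$, $\hat h=h$ and $r=(y_1,y_2,\omega)$. A move divides $k$ by $B^2$ and $\hat h$ by $b$, and then subtracts $(ik,j\hat h,\sigma k)$ from $r$. Its cost is the change in $|r|^2$. A flagged move also earns $\hat h^2/4$, and resets $r_1,r_2,\hat h$ to zero. The total cost is therefore

$$-(y_1^2+y_2^2+\omega^2)+\sum_{\text{flagged moves}}\big(r_1^2+r_2^2-\hat h^2/4\big)+\lim|r|^2,$$

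where the summands are evaluated just before resetting. Only the first summand can be negative.

Suppose that the chosen signs first differ from $(\sigma_n)$ at step $m$. Then $\lim|r_3|\ge k_m$, while $\hat h\le B^2h_m\le k_m$ from that step on. A first flag at step $m$ or later thus gives no net gain.

If the first flag is at step $n$ and the signs are correct through that step, then $y_1-r_1\in k_n\mathbb Z$ and $y_2-r_2\in h_n\mathbb Z$. The gain is at most the $n$-th bracket in $G_h$. It is attained by using correct signs throughout, nearest lattice points through step $n$, and $i=j=0$ afterwards. Correct signs and nearest lattice points with no flag attain gain zero. ∎

We now embed this system in a model with $N\ge6$ states. Take zones $Z_*$, $Z_0$ and $Z_{a\theta}$, for $a=1,2$ and $\theta=1,\dots,4d$. Regard $R^5$ as the first five coordinates of $R^d$, and let $z(x)$ be those coordinates of $x-o_0$. Let $E_{a\theta}:R^N\to R^5$ be arbitrary linear maps.

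(i) The zone $Z_0$ has one action for each move. If the move has linear map $D$ and cost $\ell$, the action has transition $x\mapsto o_0+\beta^{-1}Dz(x)$ and cost $\ell(z(x))$. Fix $B$ so large that these transitions map Ω into $Z_0$ and $B^2\ge8d$.

(ii) Let $\bar o_a$ be the mean of the centres $o_{a\theta}$. Action $a\in\{1,2\}$ has transition $x\mapsto(1-\lambda)\bar o_a+\lambda x$. In the new state $j$ it emits θ with probability $(o_{a\theta})_j/(4d(\bar o_a)_j)$. For small $\lambda>0$ the posterior always lies in $Z_{a\theta}$, and $P^a(\theta)$ is invertible.

(iii) The zone $Z_{a\theta}$ has one action, with zero cost and transition $x\mapsto o_0+\lambda'E_{a\theta}P^a(\theta)^{-1}x$. For small $\lambda'>0$ this maps Ω into $Z_0$.

The actions in (i) and (iii) emit an independent uniform signal. The model has product form, and all its probabilities are positive.

By homogeneity, the restricted optimal cost is $V(z(x))$ on $Z_0$ and $\beta\lambda'V(E_{a\theta}P^a(\theta)^{-1}x)$ on $Z_{a\theta}$. The continuation cost of action $a\in\{1,2\}$ is then $\beta^2\lambda'\sum_\theta V(E_{a\theta}x)$. Divide the costs in (i) by $\beta^2\lambda'$, give actions 1 and 2 arbitrary const costs, and apply Lemma 4. On $Z_*$, up to a common affine function,

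$$Q_a(x)=\text{const}_a+\sum_{\theta=1}^{4d}V(E_{a\theta}x),\qquad a=1,2. \tag{7}$$

Note that $B$ does not depend on the maps $E_{a\theta}$.

**Theorem 3.** Let $N\ge6$ and $0<\beta<1$. Let $m:(0,1]\to[1,\infty)$ be nonincreasing, with $\int_0^1m(\varepsilon)\varepsilon^{d/2-1}d\varepsilon<\infty$. There is a model in product form, with $N$ hidden states, discount factor β and positive probabilities, such that

$$M(\varepsilon)/m(\varepsilon)\to\infty\qquad\text{and}\qquad\liminf_{\varepsilon\to0}\varepsilon^{d/2}L(\varepsilon)>0.$$

**Proof.** We first choose the signs. The sequence $\mu_l=m(B^{-2l-6})B^{-dl}$, $l\ge0$, is summable. Choose a positive summable $\mu'_l$ with $\mu_l'/\mu_l\to\infty$. Let $\nu_l$ be proportional to $\sum_j\mu_j'B^{-|l-j|/3}$, with $\nu_0=1$. Then $\nu_l$ is summable, $\nu_l/\mu_l\to\infty$, and $\nu_l$ changes by a factor at most $B$ when $l$ changes by at most 3.

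Put $l_n=2n-\sigma_1-\dots-\sigma_n$, so that $h_n=hB^{-l_n}$ and $l_{n+1}-l_n\in\{1,3\}$. Starting from $s_0=1$, choose $\sigma_{n+1}=1$ if $s_n\le\nu_{l_n}$, and $\sigma_{n+1}=-1$ otherwise. By induction,

$$B^{-2}\le s_n/\nu_{l_n}\le B^2.$$

In particular $\sum s_n<\infty$. Choose $0<h\le1$ with $h\sum_ns_n\le1/(16B^2)$. Lemma 6 applies with each of $0$, $h$ and $2h$.

Take affine coordinates $y$ in which $Z_*$ contains $[-1/2,1/2]^d$. For $|y_1|\le1/2$ and $|y_2|,\dots,|y_d|\le h/2$, put

$$F(y)=\sum_{i=2}^dG_h(y_1,y_i)-\frac{2d-3}8\,G_{2h}(y_1,0).$$

We have $V(1,y_i,\omega,0,0)=-y_i^2-\omega^2$. Thus Lemma 6 writes $F$ as a constant plus a linear combination of at most $3d$ terms $V(Ex)$. Assign the positive terms to action 2 and the negatives of the others to action 1. Add the $d$ terms $V(1,y_i,\omega,0,0)$ to both. By homogeneity and (7), we obtain a model in which

$$Q_2-Q_1=16h^{-2}F$$

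on the domain of $F$, and $v^*+|y|^2$ is concave on the cube.

A convex subset of the cube on which $v^*$ is within ε of an affine function consequently has diameter at most $\sqrt{8\varepsilon}$. Comparison of volumes proves the assertion about $L$.

Call $u_1\in k_n\mathbb Z$ *clean* if $\operatorname{dist}(u_1,k_j\mathbb Z)\ge2h_j$ for $1\le j<n$. In a unit period, the proportion of points which are not clean is at most

$$\sum_{1\le j<n}\big(4h_j/k_j+k_n/k_j\big)\le\tfrac12.$$

Consider the boxes $u+[-h_n/2,h_n/2]^d$ in the domain of $F$ with $u_1$ clean and $u_2,\dots,u_d\in h_n\mathbb Z$. Their interiors are disjoint. For large $n$ their number is at least

$$\frac1{3k_n}\left(\frac{B^{l_n}}2\right)^{d-1}=\frac{2^{1-d}}3\,s_nB^{dl_n}.$$

On such a box, the terms of index less than $n$ in $G_h$ and $G_{2h}$ vanish. Keep for the moment only the terms of index $n$, and measure $F$ in units of $h_n^2/4$. Its value at the centre is $(d-1)-(2d-3)/2=1/2$. On the boundary, with $\zeta=4(y_1-u_1)^2/h_n^2\in[0,1]$, it is at most

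$$(d-2)(1-\zeta)-\frac{2d-3}8(4-\zeta)\le-\frac12.$$

Since $h_{n+1}\le h_n/B$, the terms of larger index change $F$ by at most $2d/B^2\le1/4$ units. Hence $Q_2-Q_1\ge B^{-2l_n}$ at the centre, and $Q_2-Q_1\le-B^{-2l_n}$ on the boundary.

For $B^{-2l_{n+1}}\le\varepsilon<B^{-2l_n}$, Lemma 5 gives $M(\varepsilon)\ge c\,\nu_{l_n}B^{dl_n}$ with a constant $c>0$. In the same range $m(\varepsilon)\le\mu_{l_n}B^{dl_n}$. The ratio tends to infinity. ∎

**Corollary.** Fix $N\ge6$, $0<\beta<1$ and a nonincreasing $m\ge1$. Some model with these $N$ and β has $M(\varepsilon)\ge m(\varepsilon)$ for all small ε if and only if $\int_0^1m(\varepsilon)\varepsilon^{d/2-1}d\varepsilon<\infty$.

**Proof.** Combine Theorems 1 and 3. ∎

### Model 2. A model with any number of states

This model is not in product form. Let $N\ge2$ and take three zones $Z_*,Z_1,Z_2$. Choose affine coordinates $y$ with $[0,1]^d\subset Z_*$, and $\bar y\ge2$ bounding every $|y_i|$ on Ω. For $a=1,2$ choose an affine embedding $\iota_a:[-\bar y,\bar y]\to Z_a$ and an affine left inverse $\xi_a$ defined on Ω. Let κ be a multiple of 8 bounding both $|\xi_a|$. For a large even integer $b$ put

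$$q=\kappa b+1,\qquad\gamma=\beta/q^2.$$

Action $a\in\{1,2\}$ emits a uniform signal $i\in\{1,\dots,d\}$, independent of the old state, and applies the transition $x\mapsto\iota_a(y_i)$. Each action of $Z_a$ likewise emits a uniform $j\in\{0,\dots,q-1\}$ and applies

$$x\mapsto\iota_a\big((b\xi_a(x)+j)/q\big).$$

Let $f_a(\xi)$ be the least immediate cost of an action of $Z_a$ at $\iota_a(\xi)$. With one action for each linear piece, $f_a$ can be any concave piecewise linear function.

After signals $j_1,\dots,j_n$, the coordinate ξ becomes $(b^n\xi+J)/q^n$, where $J=\sum_lj_lb^{n-l}q^{l-1}$. Since $b$ and $q$ are coprime, these $J$ form a complete residue system modulo $q^n$. The restricted optimal cost at $\iota_a(\xi)$ is

$$W_a(\xi)=\sum_{n\ge0}\beta^nq^{-n}\sum_Jf_a\!\left(\frac{b^n\xi+J}{q^n}\right). \tag{8}$$

By Lemma 4, on $Z_*$ the function $Q_a$ is $(\beta/d)\sum_iW_a(y_i)$ plus an affine function. The difference of these two affine functions is at our disposal.

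**Theorem 4.** Let $N\ge2$, $0<\beta<1$ and $\eta>0$. Among models not required to have product form, the following hold.

(i) There is a model with $M(\varepsilon)\ge\varepsilon^{-d/2+\eta}$ for all small ε.

(ii) There are matrices $P^a(\theta)$ and a nonempty open set of costs on which, for all small ε,

$$M(\varepsilon)\ge\varepsilon^{-(d-1)/2+\eta},\qquad L(\varepsilon)\ge\varepsilon^{-d/2+\eta}.$$

**Proof.** (i) Let φ be the function of period 1 which interpolates linearly the values

$$0,\ -2d,\ 1,\ -2d,\ 0,\ 0,\ 0,\ 0$$

at $0,1/8,\dots,7/8$. Choose concave piecewise linear $f_1,f_2$ with $f_2-f_1=\varphi$ on $[-\bar y,\bar y]$.

The second derivative of φ consists of point masses at multiples of $1/8$. Since $q\equiv1\pmod8$, its Fourier coefficients satisfy $\hat\varphi(q^nk)=q^{-2n}\hat\varphi(k)$ for $k\ne0$. The average over $J$ in (8) retains only frequencies divisible by $q^n$. After adjusting the affine term, we obtain

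$$Q_2-Q_1=\frac\beta d\sum_{i=1}^d\sum_{n\ge0}\gamma^n\varphi(b^ny_i).$$

There are $(b/2)^n$ intervals $[j,j+1]b^{-n}$ in $[0,1]$ whose first $n$ digits in base $b$ are all at least $b/2$. On them the terms of index less than $n$ vanish. Products of the subintervals $[j+1/8,j+3/8]b^{-n}$ give $(b/2)^{nd}$ disjoint boxes.

The terms of index $n$ in the double sum total $d\gamma^n$ at each centre and at most $-(d+1)\gamma^n$ on each boundary. For large $b$, the later terms total at most $\gamma^n/2$ in absolute value. By Lemma 5,

$$M(\varepsilon)\ge(b/2)^{nd}\qquad\text{if }\varepsilon<\beta\gamma^n/(2d).$$

Since $\log(b/2)/\log(1/\gamma)\to1/2$ as $b\to\infty$, this proves (i).

(ii) Take $f_1=-|\xi-1/2|$, using two actions, and $f_2=0$, using one. Choose the affine term so that $Q_1-Q_2<-1$ on the face $y_d=0$ of the cube and $Q_1-Q_2>1$ on the face $y_d=1$. These inequalities and Lemma 4 persist under small changes of all costs. After such a change $Q_2$ is still affine on the cube, and $f_1$ has a slope drop of at least 1 at some $\xi_0\in(1/4,1)$.

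For $\xi\in[0,1]$, all arguments of $f_1$ in (8) lie in $[0,5/4]$. If also $q^n\xi_0-b^n\xi$ is an integer, one argument of index $n$ is congruent to $\xi_0$ modulo 1, and so equals $\xi_0$. Thus the concave function $W_1$ has slope drops of at least $\gamma^nb^n$ at points spaced $b^{-n}$ apart in $[0,1]$. Consequently, if two points $y,y'$ of the cube differ by at least $2b^{-n}$ in some coordinate, then

$$Q_1\!\left(\frac{y+y'}2\right)-\frac{Q_1(y)+Q_1(y')}2\ge\frac{\beta\gamma^n}{4d}. \tag{9}$$

Let $3\varepsilon<\beta\gamma^n/(4d)$. Above each point of the grid of mesh $2b^{-n}$ in the face $y_d=0$, choose a point where $Q_1-Q_2=-2\varepsilon$. An ε-optimal policy uses action 1 at these points. By (9), it cannot do so at the midpoint of any two. Hence $M(\varepsilon)\ge(b^n/2)^{d-1}$.

On a fixed box adjoining that face, $v^*=Q_1$. By (9), no two points of a grid of mesh $2b^{-n}$ in this box lie in the same cell of an ε-optimal cost. Hence $L(\varepsilon)\ge c\,b^{nd}$ with a constant $c>0$. Taking $b$ large completes the proof. ∎

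## 5. Conclusion

An ε-optimal policy always needs $o(\varepsilon^{-d/2})$ cells, while an ε-optimal cost may need order $\varepsilon^{-d/2}$. The reason is that a curved part of the cost must be subdivided again at every accuracy. For the policy, each belief calls for new cells only at the finitely many accuracies comparable to its gaps. With at least six hidden states, condition (1) describes this saving exactly in the worst case.

For $\beta<1/2$ and almost all costs the saving can be nearly a factor $\varepsilon^{1/2}$. By Theorems 2 and 4(ii), for each $\eta>0$ there are matrices and a set of costs of positive measure on which the policy needs $O(\varepsilon^{-(d-1)/2-\eta})$ cells and the cost needs at least $\varepsilon^{-d/2+\eta}$.

We have not determined whether the integral test is exact for $N\le5$, or whether Theorem 2 extends to $\beta\ge1/2$. The construction in Section 3 uses the optimal action values, so it bounds the size of a policy rather than the time needed to find one.
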